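# How Much Secret Key Can It Take to Save Public Randomness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much secret key can be needed in the collaborative model of Chitambar, Hsieh and Winter. Three parties generate many copies of a finite distribution $Q(XYZ)$ from public randomness and from a key shared by Alice and Bob. Suppose that $c$ public bits per copy suffice without any key, and that Charlie's variable $Z$ takes at most $m$ values. We show that the key rate needed to bring the public rate within $\Delta>0$ of its minimum is bounded independently of Alice's and Bob's alphabets. For fixed $m\geq 2$ and $c>0$, its worst-case value is $2^{(2(m-1)c+o(1))/\Delta^2}$ as $\Delta\to0$. When all three alphabets are unrestricted, every convex trade-off curve with slopes at most $-1$ occurs, up to an arbitrarily small error. The exchange rate between private and public bits, whose limits were left as an open problem, is unbounded already for three binary variables. Our main tool is a continuity bound for Wyner's common information that depends on only one of the two alphabets. Its leading term is optimal when that alphabet is fixed.

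## I. Introduction

Shared randomness is the basic resource for generating correlations at a distance, and with three parties it matters who shares it. In the *collaborative model* of Chitambar, Hsieh and Winter [1], Alice, Bob and Charlie all see a source of public bits, while Alice and Bob also hold a secret key. Acting locally, they must produce many copies of a distribution $Q(XYZ)$. Ref. [1] gives a single-letter formula for the achievable pairs of public rate $R_P$ and key rate $R_K$. Without key, the least public rate is the three-party common information $C(X:Y:Z)$. With enough key, it drops to Wyner's common information $C(XY:Z)$ [2].

This paper asks how much key is enough. If the entire distribution can be made from $c$ public bits, it is tempting to think that more than $c$ bits of key can never be of use. This is true when $X=Y$, and when $Z$ is a function of $XY$ [1, Example 1]. It is also true for every distribution in the *adversarial model* of Renner and Wolf [4] and Winter [5], where a key of rate $C(X:Y)\leq C(X:Y:Z)$ removes the need for public bits altogether.

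With a collaborating Charlie, the guess fails badly. At the minimal public rate, the key can be arbitrarily large even though $c$ is arbitrarily small and $Z$ is a single bit. A finite bound returns once we allow $\Delta>0$ extra public bits and fix the size of Charlie's alphabet. This bound is exponential in $c/\Delta^2$, and our main result determines the constant in the exponent as $\Delta\to0$ (Theorem 4).

The closest earlier work is Ref. [1] itself. Its authors observe that key can always be made public, so the trade-off curve has slope at most $-1$. They give an example with a steeper slope, and ask whether the exchange rate is subject to any limits. We find that it is unbounded even for three bits (Example 1). We also describe all possible shapes of the curve, up to arbitrarily small errors. If no alphabet is restricted, convexity and the slope condition are the only constraints (Theorem 5).

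Both directions of the main theorem depend on how common information responds to perturbations. It is continuous on fixed alphabets [6], but not asymptotically continuous [5]. Braun *et al.* [7] gave lower bounds on it that survive $\ell_1$ perturbations, and Bruno and Vaccaro [8] estimated its change when the zeros of a distribution are filled with small masses. We need a general bound that is uniform in one alphabet and has the correct constant in the other. Theorem 6 provides it.

Our converse builds on the $\sqrt n$ lower bound of Babai, Frankl and Simon [9] for the disjointness of independent random sets; see Braun and Pokutta [10] for the common information of disjointness. The direct part hides a sample in a list of decoys. This device is familiar from soft covering [2], [11] and convex splitting [12], and we combine it with rejection sampling in the spirit of Ref. [13].

The paper is organized as follows. Sect. II recalls the model and defines the worst-case key cost, and Sect. III states the results. The main theorem is proved in Sects. IV and V. Sect. VI constructs distributions whose rate regions approximate a prescribed one. The continuity bound is proved in the Appendix.

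All random variables have finite range, and logarithms are to base 2. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The *distance* between two distributions is $\frac12\|P-Q\|_1$. The notation $A-B-C$ means $I(A;C|B)=0$.

## II. The Collaborative Model and Its Key Cost

### A. Common Information

**Definition 1** (Wyner [2]; see also [3]). The common information $C(S:Z)$ is the minimum of $I(SZ;U)$ over all $U$ with $S-U-Z$. Likewise, $C(X:Y:Z)$ is the minimum of $I(XYZ;W)$ over all $W$ that make $X$, $Y$ and $Z$ conditionally independent.

A subscript, as in $C_P(S:Z)$, indicates the underlying distribution. By data processing, $C(S:Z)$ does not increase when $S$ is sent through a channel.

### B. The Rate Region

A pair $(R_P,R_K)$ is *achievable* for $Q(XYZ)$ if many independent copies of $Q$ can be generated by local processing, with vanishing distance, from uniform public bits of rate $R_P$ and an independent uniform key of rate $R_K$. Let $\mathcal R(Q)$ be the closure of the set of achievable pairs. We call random variables $(U,V)$, jointly distributed with $XYZ\sim Q$, *admissible* if $XY-U-Z$ and $X-UV-Y$.

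**Theorem 2** (Chitambar, Hsieh and Winter [1, Thm. 7]). A pair $(R_P,R_K)$ lies in $\mathcal R(Q)$ iff
$$R_P\geq I(XYZ;U)\quad\text{and}\quad R_K\geq I(XY;V|U)$$
for some admissible $(U,V)$.

Replacing the joint distribution by $P(u)P(x,y,v|u)P(z|u)$ preserves the marginals of $XYZU$ and $XYUV$. We may therefore always assume $XYV-U-Z$. Then, given $UV=uv$, the variables $X,Y,Z$ are independent and $Z$ has distribution $P(z|u)$. Moreover,
$$I(XYZ;UV)=I(XYZ;U)+I(XY;V|U). \tag{1}$$
In particular, $(R_P,R_K)\in\mathcal R(Q)$ implies $(R_P+R_K,0)\in\mathcal R(Q)$. The region is convex by time-sharing.

### C. The Worst-Case Key Cost

For $R\geq C(XY:Z)$, let $R_K(R)$ be the least key rate at public rate $R$. The end points of this curve are
$$\alpha=\big(C(XY:Z),\,R_K^{(\alpha)}\big),\qquad \beta=\big(C(X:Y:Z),\,0\big),$$
where $R_K^{(\alpha)}=R_K(C(XY:Z))$.

**Definition 3.** The *worst-case key cost* is
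$$K_m(c,\Delta):=\sup_Q R_K\big(C(XY:Z)+\Delta\big).$$
The supremum runs over all $Q(XYZ)$ with $|\mathcal Z|\leq m$ and $C(X:Y:Z)\leq c$. The alphabets $\mathcal X$ and $\mathcal Y$ are arbitrary finite sets.

## III. Statement of Results

Our main result shows that this supremum is finite and determines its growth.

**Theorem 4.** Fix an integer $m\geq2$ and a real $c>0$. Then $K_m(c,\Delta)<\infty$ for every $\Delta>0$, and
$$\lim_{\Delta\to0}\ \Delta^2\log K_m(c,\Delta)=2(m-1)\,c .$$

Proposition 10 gives an explicit upper bound. The proofs also show that $K_m(c,\Delta)=2^{\Theta(c)}$ as $c\to\infty$, for fixed $m$ and any fixed, sufficiently small $\Delta$ (Remark 11).

Next we remove the bound on Charlie's alphabet. Call a set $\{(R_P,R_K):R_P\geq a,\ R_K\geq f(R_P)\}$ an *allowed region* if there is a $b\geq a\geq0$ such that

- $f:[a,\infty)\to[0,\infty)$ is continuous and convex, and vanishes on $[b,\infty)$;
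- $R+f(R)$ is nonincreasing on $[a,b]$.

By the properties listed after Theorem 2, every $\mathcal R(Q)$ is allowed.

**Theorem 5.** For every allowed region $\mathcal A$ and every $\epsilon>0$, there is a finite distribution $Q$ with
$$\mathcal A+(\epsilon,0)\subseteq\mathcal R(Q)\quad\text{and}\quad\mathcal R(Q)+(\epsilon,0)\subseteq\mathcal A .$$

For instance, take $a=0$, $\Delta<b<c$ and $f(R)=k(1-R/b)_+$ with $k$ large. This shows that $\sup_mK_m(c,\Delta)=\infty$ whenever $0<\Delta<c$. The restriction on $\mathcal Z$ in Theorem 4 is therefore necessary.

The constant in Theorem 4 comes from the following estimate. Put $g(x)=(1+x)\log(1+x)-x\log x$ and
$$\omega_m(\delta):=2\sqrt{(m-1)\delta}+g(m\delta)+h(\delta)+\delta\log m .$$
For fixed $m$, the last three terms are $O(\delta\log\frac1\delta)$.

**Theorem 6.** Let $P$ and $Q$ be distributions on $\mathcal S\times\mathcal Z$, with $|\mathcal Z|\leq m$, at distance at most $\delta\leq\frac12$. Then, whatever the size of $\mathcal S$,
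$$|C_P(S:Z)-C_Q(S:Z)|\leq\omega_m(\delta).$$
For fixed $m\geq2$ and $\delta\to0$, there are such pairs whose common informations differ by at least $2\sqrt{(m-1)\delta}-O(\delta)$.

It remains to look at $\Delta=0$, the corner $\alpha$. Here two examples follow from one short calculation with an "L-shaped" distribution of the kind studied in Ref. [6].

Let $X$ and $Y$ be independent, and let $E\subset\mathcal X\times\mathcal Y$ have probability $s<1$. Let $\kappa$ be the largest probability of a product set disjoint from $E$. Toss an independent coin that shows heads with probability $r>0$. Set $Z=1$ if it shows heads and $XY\notin E$, and set $Z=0$ otherwise. Taking $W=XY$ on heads and $W$ constant on tails gives
$$C(X:Y:Z)\leq h(r)+rH(XY). \tag{2}$$
Taking $U$ to be the indicator of $E$ gives $C(XY:Z)\leq h(s)$.

Now let $(U,V)$ attain $\alpha$, and let $t$ be the probability of the set $\mathcal U_1=\{u:P(Z=1|u)>0\}$. Then
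$$h(s)\geq I(Z;U)\geq P(Z=1)\,D(P_{U|Z=1}\|P_U)\geq r(1-s)\log\tfrac1t .$$
For $u\in\mathcal U_1$, the support of $XY$ given $uv$ is a product set disjoint from $E$. Hence $I(XY;UV)\geq t\log\frac1\kappa$, and
$$R_K^{(\alpha)}\geq 2^{-h(s)/(r(1-s))}\log\tfrac1\kappa-h(s). \tag{3}$$

*Example 1:* Let $X$ and $Y$ be bits, each equal to 1 with probability $\epsilon$. Take $E=\{(1,1)\}$ and $r=h(\epsilon^2)$, so that $s=\epsilon^2$ and $\kappa=1-\epsilon$. Eqs. (2) and (3) give
$$C(X:Y:Z)=O\big(\epsilon^2\log^2\tfrac1\epsilon\big),\qquad R_K^{(\alpha)}=\Omega(\epsilon).$$
The slope of the line from $\alpha$ to $\beta$ thus tends to $-\infty$ as $\epsilon\to0$. This answers the question of Ref. [1] on limits to the exchange rate, with three binary variables.

*Example 2:* Let $X$ and $Y$ be uniform on $\mathbb F_q^\ell$, with $q$ prime and $d=q^\ell$. Let $E$ be the set of orthogonal pairs, so $s\leq2/q$. By orthogonality of characters, a product set of size $N$ contains at least $N/q-\sqrt{dN}$ orthogonal pairs. Hence $\kappa\leq q^2/d$. Taking $r=q^{-1/2}$ and $q\to\infty$ with $\ell$ fixed, we get
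$$C(X:Y:Z)\to0,\qquad R_K^{(\alpha)}\geq\big(1-\tfrac2\ell-o(1)\big)\log d .$$
A key of rate $\log d$ always suffices, since one can take $V=X$. So a distribution that is almost free to generate publicly can require almost the largest possible key at $\alpha$.

The next two sections prove the lower and upper bounds of Theorem 4.

## IV. Converse

We construct a distribution in which $Z$ is nearly independent of $XY$, but a rare event forces Alice's and Bob's random sets to intersect. To take advantage of the near-independence, they will need a key rate of roughly the size of those sets.

Fix $\epsilon\in(0,1)$ and let $\Delta$ be sufficiently small. Define
$$\sigma=\frac{(1+\epsilon)\Delta}2,\qquad p=\frac\sigma{m-1},\qquad\delta=(m-1)p^2,$$
$$\lambda=\frac1\Delta,\qquad n=\big\lfloor2^{(1-\epsilon)c/\delta}\big\rfloor,\qquad\rho=\sqrt{\lambda/n}.$$
Let $\mu$ be the distribution of a subset of $[n]$ that contains each element independently with probability $\rho$. Two independent samples of $\mu$ are disjoint with probability
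$$d_0=(1-\rho^2)^n\geq e^{-2\lambda}.$$

Let $S$ and $Z$ be independent variables on $\{0,\dots,m-1\}$, each taking every nonzero value with probability $p$. Draw two sets $A$ and $B$ independently from $\mu$. If $S=Z\neq0$, an event of probability $\delta$, choose a uniform $i\in[n]$ and add it to both sets. Let $Q$ be the resulting distribution of
$$X=(S,A),\qquad Y=B,\qquad Z .$$

We first bound the two common informations. Let $W$ consist of $S$, $Z$ and the added element, if there is one. Then, for small $\Delta$,
$$C(X:Y:Z)\leq H(W)=2H(Z)+\delta\log n\leq c .$$
A pair of sets with an added element has density $|A\cap B|/\lambda$ with respect to $\mu\otimes\mu$. Under $\mu\otimes\mu$, this density has mean 1 and variance at most $1/\lambda$. The distribution of such a pair is therefore within distance $\lambda^{-1/2}$ of $\mu\otimes\mu$, and its relative entropy from $\mu\otimes\mu$ is at most $\log(1+1/\lambda)\leq1$. In particular, $Q$ is within distance $\delta\lambda^{-1/2}$ of a distribution in which $Z$ is independent of $XY$. Theorem 6 gives
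$$C(XY:Z)\leq\omega_m(\delta\lambda^{-1/2})=o(\Delta).$$

Now let $(U,V)$ be any admissible pair with
$$I(XYZ;U)\leq C(XY:Z)+\Delta=(1+o(1))\Delta, \tag{4}$$
and write $k=I(XY;V|U)$. Put $G=(U,V,S)$. Given $G$, the variables $A$, $B$ and $Z$ are independent, and $Z$ has distribution $P(z|U)$. By the chain rule and convexity,
$$
\begin{aligned}
\mathbb E\big[D(P_{A|G}\|\mu)+D(P_{B|G}\|\mu)\big]
&=I(AB;UV|S)+\sum_sQ(s)\,D(Q_{AB|s}\|\mu\otimes\mu)\\
&\leq I(XY;UV)+1\leq k+2 .
\end{aligned}
$$
Let $d(G)=P(A\cap B=\emptyset\,|\,G)$. Lemma 7 below and Jensen's inequality imply
$$\mathbb E\,(d(G)-d_0)_+\leq\eta:=6\sqrt{\lambda\rho(k+3)} .$$
Given $Z=0$, the sets have distribution exactly $\mu\otimes\mu$. Hence $\mathbb E[\mathbf 1\{Z=0\}(d(G)-d_0)]=0$, so the positive and negative parts of this variable have equal means. It follows that
$$d_0\,P\big(Z=0,\ d(G)=0\big)\leq\eta . \tag{5}$$

For $j\neq0$, let $\mathcal U_j=\{u:P(Z=j|u)>0\}$. The sets always intersect when $S=Z=j$. On the event $S=j$ we therefore have $P(Z=j|U)\,d(G)=0$. So $S=j$ and $U\in\mathcal U_j$ together force $d(G)=0$. Splitting according to whether $Z=0$ and using Eq. (5), we get
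$$P(U\in\mathcal U_j\,|\,S=j)\leq\sigma+\frac\eta{pd_0}.$$

Suppose that $\eta\leq\sigma pd_0$. Since $S$ and $Z$ are independent, Lemma 8 below, with $\zeta=2\sigma$, gives
$$I(XYZ;U)\geq I(S;U)+I(Z;U)\geq2\sigma(1-h(\sigma))=(1+\epsilon-o(1))\Delta .$$
This contradicts Eq. (4). Thus $\eta>\sigma pd_0$, that is,
$$k+3>\frac{(\sigma pd_0)^2}{36\lambda^{3/2}}\,\sqrt n .$$
The factor in front of $\sqrt n$ is at least $2^{-O(1/\Delta)}$. Substituting the value of $n$, we obtain
$$\log\big(K_m(c,\Delta)+3\big)\geq\frac{1-\epsilon}{(1+\epsilon)^2}\cdot\frac{2(m-1)c}{\Delta^2}-O(1/\Delta). \tag{6}$$
Letting $\Delta\to0$ and then $\epsilon\to0$ proves the lower bound in Theorem 4. ∎

The first lemma is a version of the rectangle bound of Ref. [9]. We include a proof because we need the exact main term $d_0$.

**Lemma 7.** Let $0<\rho<\frac12$ and $\lambda=n\rho^2\geq1$, with $\mu$ and $d_0$ as above. Let $A$ and $B$ be independent random subsets of $[n]$, and put $\mathcal D=D(P_A\|\mu)+D(P_B\|\mu)$. Then
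$$P(A\cap B=\emptyset)\leq d_0+6\sqrt{\lambda\rho(\mathcal D+1)} .$$

*Proof.* Put $\tau=\rho(\mathcal D+1)$. We may assume $\lambda\tau\leq1$. Within this proof we measure relative entropies in nats, so both of the given ones are still at most $\mathcal D$.

Let $\mathcal H=\{i:P(i\in B)>2\rho\}$ and $B'=B\setminus\mathcal H$. Relative entropy from a product distribution is superadditive over coordinates. Each $i\in\mathcal H$ contributes at least $(2\ln2-1)\rho\geq\rho/3$. Hence $\rho^2|\mathcal H|\leq3\tau$.

View $A$ as a string of bits. By the chain rule, $D(P_A\|\mu)=\sum_iD_i$, where $D_i$ is the expected relative entropy of the $i$th bit given the earlier ones. By convexity, the restriction of $A$ to a fixed set $F$ has relative entropy at most $\sum_{i\in F}D_i$ from the corresponding restriction of $\mu$. The average of this bound over $F=B'$ is at most $2\rho\mathcal D\leq2\tau$. Since $A$ and $B'$ are independent, the inequalities of Pinsker and Jensen give
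$$P(A\cap B=\emptyset)\leq P(A\cap B'=\emptyset)\leq\mathbb E\,e^{-\rho|B'|}+\sqrt\tau . \tag{7}$$

Next let $\Xi=\big(\rho(n-|\mathcal H|)-|B'|\big)_+$. If $B$ had distribution $\mu$, then $|B'|$ would be binomial, so $\mathbb E_\mu e^{s\Xi}\leq2e^{\rho ns^2/2}$ for all $s>0$. The variational formula for relative entropy yields
$$s\,\mathbb E\,\Xi\leq\mathcal D+\ln\mathbb E_\mu e^{s\Xi}\leq\mathcal D+1+\rho ns^2/2 .$$
Optimizing over $s$ gives $\rho\,\mathbb E\,\Xi\leq\sqrt{2\lambda\tau}$. Finally,
$$e^{-\rho|B'|}\leq e^{-\lambda}+(\lambda-\rho|B'|)_+\leq e^{-\lambda}+\rho^2|\mathcal H|+\rho\,\Xi,$$
and $e^{-\lambda}-d_0\leq n\rho^4/2\leq\lambda\tau/2$. The right side of Eq. (7) therefore exceeds $d_0$ by at most
$$\tfrac12\lambda\tau+3\tau+\sqrt{2\lambda\tau}+\sqrt\tau\leq6\sqrt{\lambda\tau}. \qquad ∎$$

**Lemma 8.** Let $S,Z,U$ be random variables with $P(S=j)=P(Z=j)=p>0$ for $j\in[m-1]$, and put $\mathcal U_j=\{u:P(Z=j|u)>0\}$. If $P(U\in\mathcal U_j|S=j)\leq\zeta\leq1$ for all these $j$, then
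$$I(S;U)+I(Z;U)\geq2(m-1)p\,\big(1-h(\zeta/2)\big).$$

*Proof.* The left side is at least
$$p\sum_{j=1}^{m-1}\big[D(P_{U|S=j}\|P_U)+D(P_{U|Z=j}\|P_U)\big].$$
Let a fair coin choose between $P_{U|S=j}$ and $P_{U|Z=j}$, and draw a sample from the chosen distribution. The $j$th bracket is at least twice the mutual information between the coin and the sample. Testing membership in $\mathcal U_j$ recovers the coin with error at most $\zeta/2$. By Fano's inequality, that mutual information is at least $1-h(\zeta/2)$. ∎

**Remark 9.** The key rate at $\alpha$ is at least the key rate at any larger public rate. The converse therefore also gives $K_m(c,0)=\infty$ for every $c>0$, in agreement with Example 2.

## V. Achievability

We prove the following explicit bound.

**Proposition 10.** Suppose that $|\mathcal Z|\leq m$ and $C(X:Y:Z)\leq c$. Let $\Gamma>0$ satisfy
$$\delta_\Gamma:=\frac c{2\Gamma}+\frac{m+c+6}{\Gamma^2}\leq\frac12 .$$
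Then $\mathcal R(Q)$ contains the pair
$$R_P=C(XY:Z)+\omega_m(\delta_\Gamma),\qquad R_K=5(c+1)\,\Gamma^{12}\,2^\Gamma .$$

An optimal $W$ for $C(X:Y:Z)$ may reveal much more about $Z$ than $XY$ does. We will hide it in a list $T$ of decoys. The list still makes $X,Y,Z$ exactly independent, but it looks almost as if it had been generated from $XY$ alone.

*Proof.* Note that $\Gamma\geq2$. Let $W$ attain $C(X:Y:Z)$, and discard all letters of probability zero. Because $X-W-Y$,
$$I(Y;W|X)+I(X;W|Y)=I(XY;W)-I(X;Y)\leq c .$$
Exchanging Alice and Bob if necessary, we assume $I(Y;W|X)\leq c/2$.

Let $r(w,y)=P(y|w)/Q(y)$, and let $k(w,y)$ be the least integer $k\geq0$ with $r(w,y)\leq2^k$. Put $N=k(W,Y)$. Since $x\log\frac1x\leq1$, the negative part of $\log r(W,Y)$ has mean at most 1. Therefore
$$\mathbb EN\leq I(Y;W)+2\leq c+2,\qquad H(N)\leq\mathbb EN+1\leq c+3, \tag{8}$$
where the entropy bound follows by comparison with the weights $2^{-k-1}$. Choose a distribution $\varphi$ on the finite range of $k(\cdot,\cdot)$ with $\varphi(k)\geq(k+2)^{-2}$.

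*The list.* A *decoy* for $(x,y)$ is a triple $t=(w,k,f)$, with $f\in\{0,1\}$, drawn from
$$\Lambda(t|x,y)=P(w|x)\,\varphi(k)\,\psi(f|w,k,y),$$
where
$$\psi(1|w,k,y)=2^{-k}r(w,y)\,\mathbf 1\{k=k(w,y)\}.$$
The *genuine entry* is $T^*=(W,N,1)$. Direct substitution shows that
$$P(x,y,z,T^*=t)=Q(x)Q(y)\,\Lambda(t|x,y)\,\chi(t,z),\qquad\chi(t,z):=\frac{f\,2^kP(z|w)}{\varphi(k)}. \tag{9}$$

Set $\Theta=2^{\Gamma+2}\Gamma^8$ and $M=\lceil\Gamma^4\Theta\rceil$. Form $T=(T_1,\dots,T_M)$ by placing $T^*$ at an independent uniform position $J$ and filling the other positions with independent decoys for $(X,Y)$. Then
$$P(x,y,z,\mathbf t)=Q(x)Q(y)\prod_{i=1}^M\Lambda(t_i|x,y)\cdot\frac1M\sum_{j=1}^M\chi(t_j,z). \tag{10}$$
For fixed $\mathbf t$, this is a product of a function of $x$, a function of $y$ and a function of $z$. So $X,Y,Z$ are independent given $T$.

The entries of $T$ are independent given $XYJ$. A decoy has mutual information at most $I(X;W)+1\leq c+1$ with $XY$. By Eq. (8), the genuine entry has at most $I(XY;W)+H(N)\leq2c+3$. Consequently,
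$$I(XY;T)\leq I(XY;T|J)\leq(M+2)(c+1)\leq5(c+1)\Gamma^{12}2^\Gamma . \tag{11}$$

*Comparison with a list of decoys only.* Define
$$\bar P(x,y,z,\mathbf t)=Q(x,y,z)\prod_i\Lambda(t_i|x,y).$$
For $Q(x,y,z)>0$, put $L(t)=Q(x)Q(y)\chi(t,z)/Q(x,y,z)$. By Eq. (9), $L$ is the density of $T^*$ given $xyz$ with respect to $\Lambda(\cdot|x,y)$. By Eq. (10), $P/\bar P=\frac1M\sum_jL(t_j)$.

Under $\bar P$ and given $xyz$, the truncated variables $L(T_j)\mathbf 1\{L(T_j)\leq\Theta\}$ are independent. Each has mean $1-P(L(T^*)>\Theta\,|\,xyz)$ and variance at most $\Theta$. Hence
$$\tfrac12\|P-\bar P\|_1=\mathbb E_{\bar P}\Big(1-\frac1M\sum_jL(T_j)\Big)_+\leq P\big(L(T^*)>\Theta\big)+\sqrt{\Theta/M}. \tag{12}$$

To bound the tail probability, factor
$$L(T^*)=\frac{P(Y|W)}{Q(Y|X)}\cdot\frac{P(Z|W)}{Q(Z|XY)}\cdot\frac{2^N}{r(W,Y)}\cdot\frac1{\varphi(N)}=:L_1L_2L_3L_4 .$$
We apply Markov's inequality to each factor in turn.

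1. We have $\mathbb E\log L_1=I(Y;W|X)\leq c/2$ and $\mathbb E[1/L_1]\leq1$. The variable $\log L_1+(1/L_1-1)\log e$ is nonnegative, has mean at most $c/2$, and exceeds $\log L_1-2$. So $P(L_1>2^{\Gamma+2})\leq c/(2\Gamma)$.
2. Since $L_2\leq1/Q(Z|XY)$, we have $\mathbb EL_2\leq m$. So $P(L_2>\Gamma^2)\leq m/\Gamma^2$.
3. We have $L_3\leq\max\{2,1/r(W,Y)\}$ and $\mathbb E[1/r(W,Y)]\leq1$. So $P(L_3>\Gamma^2)\leq1/\Gamma^2$.
4. Since $L_4\leq(N+2)^2$, Eq. (8) gives $P(L_4>\Gamma^4)\leq(c+4)/\Gamma^2$.

The four thresholds multiply to $\Theta$, and $\sqrt{\Theta/M}\leq\Gamma^{-2}$. Eq. (12) thus gives $\frac12\|P-\bar P\|_1\leq\delta_\Gamma$.

Under $\bar P$, the list is obtained by sending $XY$ through a channel. Applying Theorem 6 to the two marginals on $TZ$, we find
$$C_P(T:Z)\leq C_{\bar P}(T:Z)+\omega_m(\delta_\Gamma)\leq C(XY:Z)+\omega_m(\delta_\Gamma). \tag{13}$$
It is essential here that Theorem 6 does not depend on the range of $T$.

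*The auxiliary variables.* Let $U$ attain $C_P(T:Z)$, generate it from $TZ$ alone, and take $V=T$. The joint distribution is
$$P(\mathbf t)P(x|\mathbf t)P(y|\mathbf t)P(u|\mathbf t)P(z|u),$$
so $(U,V)$ is admissible. By data processing,
$$I(XYZ;U)\leq I(TZ;U)=C_P(T:Z),\qquad I(XY;V|U)\leq I(XY;T).$$
Eqs. (11) and (13), together with Theorem 2, prove the proposition. ∎

Since $\omega_m(\delta_\Gamma)\to0$ as $\Gamma\to\infty$, the proposition shows that $K_m(c,\Delta)$ is finite for every $\Delta>0$. Now fix $\epsilon>0$ and take
$$\Gamma=(1+\epsilon)\,\frac{2(m-1)c}{\Delta^2}.$$
As $\Delta\to0$ we have $\omega_m(\delta_\Gamma)=(1+o(1))\Delta/\sqrt{1+\epsilon}$, which is eventually less than $\Delta$. Hence $\log K_m(c,\Delta)\leq\Gamma+O(\log\Gamma)$. Letting $\epsilon\to0$ completes the proof of Theorem 4. ∎

**Remark 11.** Take $\epsilon=\frac12$ in Sect. IV. Both the required smallness of $\Delta$ and the error term in Eq. (6) are uniform in $c\geq1$. For fixed $\Delta$ and $c\geq1$, Proposition 10 applies with $\Gamma$ proportional to $c$. Together these give $K_m(c,\Delta)=2^{\Theta(c)}$ as $c\to\infty$, for each sufficiently small fixed $\Delta$.

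## VI. Approximating a Prescribed Rate Region

We now prove Theorem 5. For an allowed region $\mathcal A$ and $\theta\in[0,1]$, put
$$F_{\mathcal A}(\theta)=\min\{R_P+\theta R_K:(R_P,R_K)\in\mathcal A\},$$
and write $F_Q$ for $F_{\mathcal R(Q)}$. By convexity and the slope condition,
$$\mathcal A=\{(R_P,R_K):R_K\geq0,\ \ R_P+\theta R_K\geq F_{\mathcal A}(\theta)\text{ for all }\theta\in[0,1]\}.$$
It therefore suffices to find $Q$ with $|F_Q-F_{\mathcal A}|\leq\epsilon$ on $[0,1]$.

The function $F_{\mathcal A}$ is continuous, concave, nondecreasing and nonnegative. For large $N$, it is within $\epsilon/2$ of its linear interpolant at the points $i/N$. This interpolant has the form
$$\kappa_0+\sum_{i=1}^N\kappa_i\min\{i/N,\theta\},\qquad\kappa_0,\dots,\kappa_N\geq0. \tag{14}$$

Let $L$ be a large integer. Let $Q_0$ be the distribution in which $X=Y=Z$ consists of $2LN$ uniform bits, so that $F_{Q_0}=2LN$. For $i\in[N]$, Lemma 13 below provides $Q_i$ with
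$$\big|F_{Q_i}(\theta)-2LN\min\{i/N,\theta\}\big|\leq2 .$$
Form the labelled mixture of Lemma 12, giving weight $\kappa_i/(2LN)$ to $Q_i$ and the remaining weight to a point mass. As $L\to\infty$, the weights of the $Q_i$ and the entropy of the label tend to zero. Hence $F_Q$ converges uniformly to the function (14). This proves Theorem 5. ∎

**Lemma 12.** Draw a label $J$ with probabilities $p_j$, draw a triple from $Q_J$, and append $J$ to each of its three components. The resulting distribution $Q$ satisfies
$$F_Q=H(J)+\sum_jp_jF_{Q_j}.$$

*Proof.* If $XY-U-Z$, then $J$ is independent of itself given $U$, so it is a function of $U$. An admissible pair for $Q$ is thus the same as a choice of one admissible pair for each $Q_j$. The claim follows from $I(XYZ;U)=H(J)+I(XYZ;U|J)$ and $I(XY;V|U)=I(XY;V|UJ)$. ∎

**Lemma 13.** For any positive integers $\ell$ and $k$, there is a distribution $Q$ with
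$$|F_Q(\theta)-2\min\{\ell,\theta k\}|\leq2\quad\text{for all }\theta\in[0,1].$$

*Proof.* Let $q$ be a large even integer; all $o(1)$ terms refer to $q\to\infty$. Let $A,Z\in[q]^\ell$ and $B,Y\in[q]^k$, and put $X=(A,B)$. Say that two strings *match* if they agree in some position. Let $Q$ be uniform on all outcomes except those in which both $A$ matches $Z$ and $B$ matches $Y$. Alice thus has a choice: she can avoid Charlie using public bits, or avoid Bob using key. With $H_0=2(\ell+k)\log q$, we have $H(XYZ)=H_0-o(1)$.

For the upper bound, note that a uniform pair of distinct symbols can be generated from a uniformly random subset of $[q]$ of size $q/2$. One symbol is drawn from the subset and the other from its complement. The mutual information between the pair and the subset is $\log\frac{q(q-1)}{q^2/4}\leq2$.

Let $U=XYZ$ if $B$ matches $Y$, and let $U$ be a constant otherwise. A match has probability $O(1/q)$, so $H(U)=o(1)$. Given no match, $A$, $Z$ and the $k$ pairs $(B_i,Y_i)$ are independent, and each pair is uniform over distinct symbols. Letting $V$ consist of $k$ subsets as above shows that $(o(1),2k)\in\mathcal R(Q)$. The same construction for $A$ and $Z$, with the subsets included in $U$, shows that $(2\ell+o(1),0)\in\mathcal R(Q)$. So $F_Q(\theta)\leq2\min\{\ell,\theta k\}+o(1)$.

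For the lower bound, observe that a product set in $[q]^j\times[q]^j$ with no matching pair has at most $(q^2/4)^j$ elements. Indeed, in each position its two sides use disjoint sets of symbols.

Let $(U,V)$ be admissible. Let $E$ be the event that $A$ matches no string in the support of $P(z|U)$, and let $t=P(E)$. Given $U=u$ and $E$, the pair $(A,Z)$ lies in a product set without matches. Revealing whether $E$ occurs costs at most one bit, so $H(XYZ|U)\leq1+H_0-2\ell t$. Therefore
$$I(XYZ;U)\geq2\ell t-1-o(1). \tag{15}$$

Next condition on $UV=uv$ and on the complement of $E$. Since $E$ is determined by $U$ and $X$, the variables $X,Y,Z$ remain independent, and $Z$ still has distribution $P(z|u)$. For every possible value $(a,b)$ of $X$, some possible value of $Z$ matches $a$. Hence no possible value of $Y$ matches $b$. So now $(B,Y)$ lies in a product set without matches, and
$$I(XYZ;UV)\geq2\ell t+2k(1-t)-1-o(1). \tag{16}$$

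By Eq. (1), combining Eqs. (15) and (16) with weights $1-\theta$ and $\theta$ gives
$$I(XYZ;U)+\theta I(XY;V|U)\geq2\ell t+2\theta k(1-t)-1-o(1).$$
For large $q$, this is at least $2\min\{\ell,\theta k\}-2$. ∎

## VII. Conclusion

We have studied how much key it can take to save public randomness for a distribution that is already cheap to generate. The answer is infinite at the minimal public rate, and also when Charlie's alphabet is unrestricted and $\Delta<c$. For fixed $m$ and positive slack $\Delta$ it is finite, and its logarithm is asymptotic to $2(m-1)c/\Delta^2$.

This exponent combines two effects. A budget of $c$ bits can be concentrated on an event of probability $\delta$, and hiding those $c/\delta$ bits can take a key of rate about $2^{c/(2\delta)}$. Leaving them unhidden can cost about $2\sqrt{(m-1)\delta}$ public bits. The two bounds show that, to leading order in the exponent, nothing worse can happen.

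Several questions remain. Theorem 5 describes only the closure of the set of rate regions, and we do not know which regions occur exactly. We have not determined $K_m(c,\Delta)$ when $m$ grows and $\Delta$ is fixed. It would also be interesting to know whether the exponential cost persists when Alice and Bob share entanglement in place of key.

## Appendix: Continuity of the Common Information

Here we prove Theorem 6. As $\omega_m$ is increasing on $[0,\frac12]$, we may assume that the distance is exactly $\delta>0$. We may also assume $|\mathcal Z|=m$. By symmetry, it suffices to show $C_P(S:Z)\leq C_Q(S:Z)+\omega_m(\delta)$.

Write $\min\{P,Q\}=(1-\gamma)Q$, with $\gamma(s,z)\in[0,1]$. Then
$$P=(1-\gamma)Q+R,$$
where $R\geq0$, and both $R$ and $\gamma Q$ have total mass $\delta$. Let
$$Q(s,z)=\sum_u\pi(u)\mu_u(s)\nu_u(z)$$
be a decomposition attaining $C_Q(S:Z)$. Put $\epsilon_u(z)=\sum_s\mu_u(s)\gamma(s,z)$, so that
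$$\sum_u\pi(u)\sum_z\nu_u(z)\epsilon_u(z)=\delta. \tag{17}$$

*Removing mass from a product distribution.* Fix $u$, and let $\mathcal Z_u=\{z:\nu_u(z)\epsilon_u(z)>0\}$. Let $\xi=(\xi_z)_{z\in\mathcal Z_u}$ be independent bits with means
$$t_z=\frac{\epsilon_u(z)}{\epsilon_u(z)+\nu_u(z)},$$
and let $\tau_u$ be their joint distribution. For $z\in\mathcal Z_u$ define
$$a_z(s)=1-\gamma(s,z)+\gamma(s,z)\frac{\xi_z}{t_z},\qquad b(z)=\frac{1-\xi_z}{1-t_z}.$$
For other $z$ put $a_z(s)=b(z)=1$, and let $a(s)=\prod_za_z(s)$. Whenever $\mu_u(s)\nu_u(z)>0$,
$$a(s)b(z)=(1-\gamma(s,z))\,\ell_{usz}(\xi),\qquad\ell_{usz}(\xi):=b(z)\prod_{z'\neq z}a_{z'}(s). \tag{18}$$
For $z\in\mathcal Z_u$ this follows from $\xi_z(1-\xi_z)=0$. For other $z$ it holds because $\gamma(s,z)=0$.

Each factor of $\ell_{usz}$ has mean 1, and different factors involve different bits. So $\ell_{usz}$ is the density of a product distribution with respect to $\tau_u$, and its relative entropy is a sum over the factors. The factor $b(z)$ contributes $\log\frac1{1-t_z}$ if $z\in\mathcal Z_u$. By convexity, each $a_{z'}(s)$ with $z'\in\mathcal Z_u$ contributes at most $\gamma(s,z')\log\frac1{t_{z'}}$. Averaging gives
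$$\sum_{s,z}\mu_u(s)\nu_u(z)\,\mathbb E_{\tau_u}[\ell_{usz}\log\ell_{usz}]\leq\sum_z\Phi(\nu_u(z),\epsilon_u(z)), \tag{19}$$
where $\Phi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$.

*A decomposition of $P$.* Define $U'$ to have two kinds of values, pairs $(u,\xi)$ and letters $z'\in\mathcal Z$, with joint probabilities
$$P(s,z,(u,\xi))=\pi(u)\tau_u(\xi)\,\mu_u(s)a(s)\,\nu_u(z)b(z),$$
$$P(s,z,z')=R(s,z)\,\mathbf 1\{z=z'\}.$$
By Eq. (18), the marginal of $SZ$ is $P$. Each component is a product in $s$ and $z$, so $S-U'-Z$.

For any distribution $\pi'$ we have $I(SZ;U')\leq\mathbb E\log\frac{P(U'|SZ)}{\pi'(U')}$. Choose
$$\pi'(u,\xi)=(1-\delta)\pi(u)\tau_u(\xi),\qquad\pi'(z')=\delta/m .$$
On values of the second kind, which have total probability $\delta$, the ratio is at most $m/\delta$. On values of the first kind, the inequality $P\geq(1-\gamma)Q$ shows that it is at most
$$\frac{\mu_u(s)\nu_u(z)}{Q(s,z)}\cdot\frac{\ell_{usz}(\xi)}{1-\delta}.$$
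The logarithm of the first fraction contributes
$$\sum_{s,z}(1-\gamma(s,z))\,Q(s,z)\,D(Q_{U|sz}\|\pi)\leq C_Q(S:Z).$$
The contribution of $\log\ell_{usz}$ is bounded using Eq. (19), since each term there is nonnegative and $1-\gamma\leq1$. Altogether,
$$C_P(S:Z)\leq C_Q(S:Z)+h(\delta)+\delta\log m+\sum_u\pi(u)\sum_z\Phi(\nu_u(z),\epsilon_u(z)). \tag{20}$$

To bound the last sum, choose for each $u$ a letter $z_u$ with $\nu_u(z_u)\geq1/m$. Eq. (17) gives $\sum_u\pi(u)\epsilon_u(z_u)\leq m\delta$. For $x\leq1$ we have $\Phi(x,y)\leq\Phi(1,y)=g(y)$, and $g$ is concave and increasing. The terms with $z=z_u$ therefore contribute at most $g(m\delta)$.

For the other $m-1$ letters we use the inequality $h(t)\leq2\sqrt{t(1-t)}$, valid for $t\in[0,1]$ [14]. It says that $\Phi(x,y)\leq2\sqrt{xy}$. By the Cauchy–Schwarz inequality and Eq. (17), these terms contribute at most $2\sqrt{(m-1)\delta}$. Substituting into Eq. (20) proves the bound.

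*Optimality of the leading term.* Let $\delta=(m-1)p^2$. Under $Q$, let $S$ and $Z$ be independent on $\{0,\dots,m-1\}$, each taking every nonzero value with probability $p$. Obtain $P$ by moving the mass of every point $(j,j)$ with $j\neq0$ to $(0,0)$. The distance is $\delta$, and $C_Q(S:Z)=0$.

Under $P$, each nonzero letter has probability $p-p^2$, and $I(S;Z)\leq D(P\|Q)=O(\delta)$. Any $U$ with $S-U-Z$ satisfies the hypothesis of Lemma 8 with $\zeta=0$. Hence
$$I(SZ;U)=I(S;U)+I(Z;U)-I(S;Z)\geq2(m-1)(p-p^2)-O(\delta).$$
The right side equals $2\sqrt{(m-1)\delta}-O(\delta)$, which completes the proof. ∎
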